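# From Gibbs' Inequality to Adaptive Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive discriminant analysis (ADA) observes a signal through linear features, each chosen to be the most informative about the class given the values already seen. For two Gaussian classes with a common mean, Gribonval showed that these features are eigenvectors of $\Sigma_0^{-1}\Sigma_1$, taken from the two ends of the spectrum in an order that can depend on the signal. We give a short, self-contained proof. The information in a feature depends only on a weighted mean of the unused eigenvalues, and two features can be compared by feeding one of them to the classifier designed for the other. No derivative is computed. We also prove that both branches of the adaptive choice are actually taken, and we correct the original statements in some degenerate and boundary cases where they fail.**

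***Index Terms*—Adaptive discriminant analysis, coupling, Gibbs' inequality, mutual information, sequential testing.**

## I. Introduction

When a signal must be classified from a few linear measurements, it is natural to let each measurement depend on the earlier outcomes. Gribonval [1] analyzed the strategy that maximizes, at every step, the mutual information with the class. His main result [1, Theorems 2 and 3] concerns two Gaussian classes with the same mean: the directions to observe are the classical discriminant ones, but their order depends on the data.

The proof in [1] rests on three computations. The best direction is found with class-dependent projectors, Lagrange multipliers and a commutation argument. The monotonicity of the information is obtained by differentiating the entropy of a mixture and integrating by parts. Its behavior for extreme posteriors comes from an expansion of that entropy.

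We keep the reduction to a scalar problem used in [1] and remove these computations. The first becomes the fact that a mean lies between its extreme terms. The other two follow from Gibbs' inequality, that is, the nonnegativity of the Kullback–Leibler divergence $D(f\|h)=\int f\log(f/h)$. The case of equal covariances [1, Theorem 1] follows in the same way.

Section II recalls the selection rule and earlier work. Section III states the theorems, numbered as in [1], and explains the corrections they need. All proofs are in the Appendix.

## II. From Fixed to Adaptive Features

### A. Adaptive Feature Sequences

Let $X\in\mathbb R^N$ be a random signal with class $Y$, and let $\mathcal D$ be a dictionary of unit vectors. A *feature sequence* is a family $\{x\mapsto g_m(x)\in\mathcal D\}_{m=1}^N$ in which $g_{m+1}(x)$ is a measurable function of the observations $\langle x,g_l(x)\rangle$, $l\le m$. Put $\mathcal V_m(x):=\operatorname{span}\{g_l(x),\,l\le m\}$. The sequence is an *adaptive feature sequence* (AFS) if, for all $x$ and $0\le m<N$,

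$$g_{m+1}(x)\in\arg\max_{g\in\mathcal D\setminus\mathcal V_m(x)}\mathcal I\big(Y;\langle X,g\rangle\,\big|\,\{\langle X,g_l(x)\rangle=\langle x,g_l(x)\rangle\}_{l=1}^m\big).\tag{1}$$

Vectors of $\mathcal V_m(x)$ bring no information, so excluding them matters only when no vector brings any. We often omit the argument $x$.

### B. Earlier Work

*1) Fixed Projections:* The use of simultaneous diagonalization to discriminate between Gaussians is classical [2]. Recent treatments of fixed projections that maximize a divergence include [3] and [4].

*2) Adaptive Projections:* Rule (1) is related to classification and regression trees (CART) [5] and to active testing [6]. Information-driven sensing of Gaussian mixtures was later developed in [7] and [8].

*3) Information Inequalities:* Neither of our two lemmas is new as a statement. Both appear in [1]. The monotonicity of divergences between Gaussians goes back to Ali and Silvey [9]; see also [10]. We obtain it, in the strict form needed here, by combining a coupling with the standard variational bound used by Barber and Agakov [11]. Lemma 2 and its proof follow the familiar argument for capacity per unit cost [12].

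## III. Results for Two Gaussian Classes

### A. Notations

Given $Y=y\in\{0,1\}$, the signal has law $\mathcal N(\vec\mu_y,\Sigma_y)$ with $\Sigma_y$ positive definite. The prior is $p_0=\mathcal P(Y=1)\in(0,1)$, and $p_m(x)$ is the posterior probability of class 1 after $m$ observations. Logarithms are natural.

For a label $Y$ with $\mathcal P(Y=1)=p$ and an independent $W\sim\mathcal N(0,1)$, set

$$J(\lambda,p):=\mathcal I(Y;\lambda^{Y/2}W).\tag{2}$$

This is the information in a centered Gaussian feature whose variance is $\lambda$ times as large in class 1 as in class 0.

### B. Case of Equal Covariances

*Theorem 1:* Let $\Sigma_0=\Sigma_1=\Sigma$ and let $\mathcal D$ be arbitrary. Denote by $R_m$ the orthogonal projector with kernel $\mathcal V_m$ for the inner product $\langle\cdot,\Sigma\,\cdot\rangle$, and by $\|\cdot\|_\Sigma$ the associated norm. A feature sequence is an AFS exactly when, at every step,

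$$g_{m+1}\in\arg\max_{g\in\mathcal D\setminus\mathcal V_m}\frac{|\langle\vec\mu_1-\vec\mu_0,R_mg\rangle|}{\|R_mg\|_\Sigma}.\tag{3}$$

The observed values do not appear in this criterion.

### C. Case of Equal Means

*Definition 1:* Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $T:=\Sigma_0^{-1}\Sigma_1$. An *eigenbasis* is a basis of unit vectors with $Tv_k=\lambda_kv_k$. Given a permutation $\{k_m\}$ of $\{1,\dots,N\}$, let $A_m$ and $B_m$ be the smallest and largest indexes outside $\{k_1,\dots,k_m\}$. When $\lambda_{A_m}=\lambda_{B_m}$, these two labels are interchangeable and we do not distinguish between them.

*Theorem 2:* Let $\vec\mu_0=\vec\mu_1=\vec\mu$ and let $\mathcal D$ be the unit sphere. A feature sequence is an AFS exactly when, for each $x$, there are an eigenbasis $\{v_k\}$ and a permutation $\{k_m(x)\}$ such that, for $0\le m<N$,

$$\mathcal V_{m+1}(x)=\operatorname{span}\{v_{k_l(x)},\ l\le m+1\},\tag{4}$$

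$$k_{m+1}(x)\in\arg\max_{k\in\{A_m(x),B_m(x)\}}J(\lambda_k,p_m(x)).\tag{5}$$

Thus any eigenbasis fixed in advance and read in the order (5) is an AFS, and so is every feature sequence with the same subspaces. If the eigenvalues are simple, every AFS has these subspaces at each $x$ where (5) meets no tie.

To describe the order, put $a(\lambda):=\lambda-\log\lambda$ and

$$C_0(\lambda_A,\lambda_B):=a(\lambda_B)-a(\lambda_A),\qquad C_1(\lambda_A,\lambda_B):=a(1/\lambda_B)-a(1/\lambda_A).\tag{6}$$

*Theorem 3:* In the setting of Theorem 2, the order of any AFS satisfies the following.

a) $k_{m+1}\in\{A_m,B_m\}$.

b) If $p_m$ is close enough to $1/2$, then $k_{m+1}=B_m$ when $\lambda_{B_m}>1/\lambda_{A_m}$, and $k_{m+1}=A_m$ when $\lambda_{B_m}<1/\lambda_{A_m}$.

c) If $\lambda_{A_m}\ge1$, then $k_{j+1}=B_j$ for all $j\ge m$.

d) If $\lambda_{B_m}\le1$, then $k_{j+1}=A_j$ for all $j\ge m$.

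e) Let $A<B$ satisfy $C_0(\lambda_A,\lambda_B)>0>C_1(\lambda_A,\lambda_B)$, and let $m=N-1-(B-A)$ be the only step at which this pair can occur. Partition $\Omega:=\{x:A_m(x)=A,\ B_m(x)=B\}$ into $\Omega_A$ and $\Omega_B$ according to the value of $k_{m+1}(x)$. There is an $\varepsilon>0$, depending only on $\lambda_A$ and $\lambda_B$, such that $x\in\Omega$ lies in $\Omega_B$ if $p_m(x)<\varepsilon$, and in $\Omega_A$ if $p_m(x)>1-\varepsilon$. Both $\Omega_A$ and $\Omega_B$ have positive probability provided that

$$(A>1\ \text{ or }\ p_0<\varepsilon)\quad\text{and}\quad(B<N\ \text{ or }\ p_0>1-\varepsilon).\tag{7}$$

*Example 1:* In the experiment of [1, Section V], $N=64$, half of the eigenvalues equal $1/4$ and the others equal $4$. Part (e) applies to $(A,B)=(2,63)$. The order therefore depends on the signal, whatever the prior.

### D. Comparison With the Original Statements

Part (b) spells out the formula $\lambda_{k_{m+1}}=\max(1/\lambda_{A_m},\lambda_{B_m})$ of [1] in the sense in which it is used there. Our statements differ from the original ones in two further respects, and in both the original wording is false.

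First, [1, Theorem 2] asserts that the subspaces are unique even with multiple eigenvalues or ties. Take $\Sigma_0=\mathrm{Id}$. If $\Sigma_1=2\,\mathrm{Id}$, every basis is an AFS. If $\Sigma_1=\operatorname{diag}(1/2,2)$ and $p_0=1/2$, either axis can come first. Theorem 2 describes all the solutions in such cases as well.

Second, [1, Theorem 3-(e)] has no condition (7). Its proof takes for granted that $p_m$ comes close enough to both 0 and 1 on $\Omega$. We prove this for every prior when $1<A<B<N$. If $A=1$ (resp. $B=N$), then $p_m$ is bounded away from 0 (resp. 1) on $\Omega$, by (12) below. The conclusion can then fail, even with $m\ge1$ and $\Omega\neq\emptyset$.

*Example 2:* Let $\Sigma_0=\mathrm{Id}$ and $\Sigma_1=\operatorname{diag}(1/2,2,4)$. Then

$$C_1(\tfrac12,4)=3\log2-\tfrac74>0,\qquad C_0(\tfrac12,2)=-C_1(\tfrac12,2)=\tfrac32-2\log2>0.$$

For $p_0$ near 1, (10) below gives $k_1=3$. The pair $(A,B)=(1,2)$ then satisfies the sign conditions of (e), with $m=1$ and $\Omega=\mathbb R^3$. By (12), the first observation can at most halve the odds of class 1. For $p_0$ near enough to 1, we thus have $p_1(x)>1-\varepsilon$ for every $x$, and $\Omega_B$ is empty.

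## IV. Conclusion

The behavior of ADA for equal means has a simple explanation. Combining eigenvectors averages their variance ratios, while the information grows as the ratio moves away from one. Only the two ends of the remaining spectrum can therefore be optimal. When one class is nearly certain, they are ranked by a Kullback–Leibler divergence, whose arguments are exchanged when the other class is nearly certain. The order depends on the signal because these two rankings can disagree.

## Appendix

## V. Proof of the Theorems

We use two facts about scalar features, proved in Sections VI and VII.

*Lemma 1:* Let $0<p<1$, with $Y$ and $W$ as in (2).

a) $\mathcal I(Y;W+\eta Y)$ is strictly increasing in $\eta\ge0$.

b) $J(\lambda,p)$ increases strictly as $\lambda$ moves away from 1 in either direction.

*Lemma 2:* As $p\to0$, $J(\lambda,p)/p\to(a(\lambda)-1)/2$.

The likelihood ratio of $\mathcal N(0,\lambda)$ to $\mathcal N(0,1)$ is

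$$L_\lambda(z)=\lambda^{-1/2}\exp\big((1-1/\lambda)z^2/2\big).\tag{8}$$

Exchanging the classes and dividing the feature by $\sqrt\lambda$ gives

$$J(\lambda,p)=J(1/\lambda,1-p).\tag{9}$$

Hence, by Lemma 2,

$$\frac{J(\lambda_B,p)-J(\lambda_A,p)}{p(1-p)}\longrightarrow\frac12\,C_i(\lambda_A,\lambda_B)\qquad\text{as }p\to i\in\{0,1\}.\tag{10}$$

*Proof of Theorem 1:* Since $g-R_mg\in\mathcal V_m$, observing $\langle X,g\rangle$ amounts to observing $\langle X,R_mg\rangle$. Given $Y$, this Gaussian variable is uncorrelated with the features in $\mathcal V_m$, hence independent of them. An affine change turns it into $W+\eta Y$, where $\eta$ is the quotient in (3). Lemma 1-(a) concludes. □

*Proof of Theorem 2:* Fix $x$ and argue by induction on $m$. Suppose that the unused indexes form the interval $K=\{A_m,\dots,B_m\}$ and that $\mathcal V_m$ has a basis of eigenvectors with eigenvalues $\lambda_k$, $k\notin K$. This holds for $m=0$.

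The operator $T$ is self-adjoint for $\langle\cdot,\Sigma_0\,\cdot\rangle$. Diagonalize it on $\mathcal V_m$ and on the orthogonal complement. This gives a basis $\{w_k\}$, orthonormal for that inner product, with $Tw_k=\lambda_kw_k$ and $\mathcal V_m=\operatorname{span}\{w_k,\,k\notin K\}$. Given $Y$, the coordinates $Z_k:=\langle X-\vec\mu,w_k\rangle$ are independent with laws $\mathcal N(0,\lambda_k^Y)$. The past observations reveal exactly the $Z_k$ with $k\notin K$. Conditioning on them replaces $p_0$ by $p_m$ and leaves the law of $(Z_k)_{k\in K}$ given $Y$ unchanged.

For $g=\sum_kc_kw_k\notin\mathcal V_m$, the feature $\langle X,g\rangle$ is a known constant plus $\sum_{k\in K}c_kZ_k$. Its information is therefore $J(\rho,p_m)$, where

$$\rho=\frac{\sum_{k\in K}c_k^2\lambda_k}{\sum_{k\in K}c_k^2}.\tag{11}$$

This weighted mean ranges over $[\lambda_{A_m},\lambda_{B_m}]$. By Lemma 1-(b), the information is maximal exactly when $\rho$ is an endpoint selected by (5). Now $\rho$ equals an endpoint $\lambda$ exactly when $c_k=0$ for all $k\in K$ with $\lambda_k\ne\lambda$. Equivalently, $\mathcal V_m+\mathbb Rg=\mathcal V_m+\mathbb Rv$ for some eigenvector $v$ with eigenvalue $\lambda$. Thus (1) is equivalent to (4)–(5) at this step, and the induction continues. □

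In this proof, the new observation, once normalized, is a variable $z$ with law $\mathcal N(0,\lambda^Y)$ given $Y$ and the past. Its eigenvalue $\lambda=\lambda_{k_{m+1}}$ is determined by the past. Bayes' rule reads

$$\frac{p_{m+1}}{1-p_{m+1}}=\frac{p_m}{1-p_m}\,L_\lambda(z).\tag{12}$$

*Proof of Theorem 3:* Parts (a), (c) and (d) follow from (5) and Lemma 1-(b).

For (b), Lemma 1-(b) and (9) show that $J(\lambda,1/2)$ is a strictly increasing function of $|\log\lambda|$. When $\lambda_A<\lambda_B$, the difference $|\log\lambda_B|-|\log\lambda_A|$ has the sign of $\log(\lambda_A\lambda_B)$. This settles $p_m=1/2$. The strict inequality persists nearby, because $J(\lambda,\cdot)$ is concave by (14) below, hence continuous on $(0,1)$.

For (e), use (10) to choose $\varepsilon$ such that $J(\lambda_B,p)-J(\lambda_A,p)$ is positive for $p<\varepsilon$ and negative for $p>1-\varepsilon$. It remains to show that both choices occur. Since $a$ decreases on $(0,1]$, the sign conditions force $\lambda_A<1<\lambda_B$.

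Let $E$ be the event that $A_j=A$ and $B_j\ge B$ for some $j$. We claim that $\mathcal P(E)>0$ implies $\mathcal P(\Omega_B)>0$.

Consider the first such $j$. With positive probability we also have $p_j<\varepsilon$. Indeed, if $A=1$, then $j=0$ and (7) applies. Otherwise $k_j=A-1$, a choice made before the $j$th observation $z$ is seen. Since $\lambda_{A-1}<1$, (8) and (12) give $p_j<\varepsilon$ for all large $|z|$.

Whenever $A_j=A$, $B_j\ge B$ and $p_j<\varepsilon$, we have

$$J(\lambda_{B_j},p_j)\ge J(\lambda_B,p_j)>J(\lambda_A,p_j),$$

so $B_j$ is selected. As $\lambda_{B_j}>1$, every observation near zero lowers the posterior further. With positive probability this repeats until $B$ itself is selected, which proves the claim.

Let $E'$ be the event that $B_j=B$ and $A_j\le A$ for some $j$. Exchanging the classes shows that $\mathcal P(E')>0$ implies $\mathcal P(\Omega_A)>0$. Since $\Omega\subset E\cap E'$, we obtain

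$$\mathcal P(E)>0\ \Rightarrow\ \mathcal P(\Omega_B)>0\ \Rightarrow\ \mathcal P(E')>0\ \Rightarrow\ \mathcal P(\Omega_A)>0\ \Rightarrow\ \mathcal P(E)>0.$$

The interval of unused indexes loses one endpoint at a time, so $E$ or $E'$ always occurs. All four probabilities are therefore positive. □

## VI. Monotonicity of the Mutual Information

*Proof of Lemma 1:* Let $Z$ and $Z'$ be two features, and let $q(y|z):=\mathcal P(Y=y\,|\,Z=z)$ be the posterior for $Z$. Suppose that, almost surely, $Z'=Z$ on $\{Y=0\}$ and $q(1|Z')>q(1|Z)$ on $\{Y=1\}$. Then the conditional entropies satisfy

$$\mathcal H(Y|Z')\le-\mathbb E\log q(Y|Z')<-\mathbb E\log q(Y|Z)=\mathcal H(Y|Z).\tag{13}$$

The first step is Gibbs' inequality, applied to the law of $Y$ given $Z'$ and to $q(\cdot|Z')$. Hence $\mathcal I(Y;Z')>\mathcal I(Y;Z)$. Note that $q(1|z)$ is a strictly increasing function of the likelihood ratio of $Z$.

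For (a), take $Z=W+\eta Y$ and $Z'=W+\eta'Y$ with $0<\eta<\eta'$. The likelihood ratio $e^{\eta z-\eta^2/2}$ is strictly increasing in $z$, so (13) applies.

For (b), take $Z=\lambda^{Y/2}W$ and $Z'=(\lambda')^{Y/2}W$ with $\lambda$ strictly between 1 and $\lambda'$. On $\{Y=1\}$, almost surely,

$$\log L_\lambda(Z')-\log L_\lambda(Z)=\tfrac12(1-1/\lambda)(\lambda'-\lambda)W^2>0,$$

so (13) applies again.

Finally, the information is nonnegative and vanishes at $\eta=0$ and at $\lambda=1$, so strict monotonicity extends to these endpoints. □

## VII. Proof of Lemma 2

Let $f_y$ be the density of $\mathcal N(0,\lambda^y)$ and let $h=(1-p)f_0+pf_1$. The definition of mutual information and the identity $\log(f_y/h)=\log(f_y/f_0)-\log(h/f_0)$ give

$$J(\lambda,p)=pD(f_1\|h)+(1-p)D(f_0\|h)=pD(f_1\|f_0)-D(h\|f_0).\tag{14}$$

The last expression is concave in $p$, since $t\log t$ is convex.

By Gibbs' inequality, $D(f_1\|h)\le J(\lambda,p)/p\le D(f_1\|f_0)$. As $h\le f_0\,(1+pL_\lambda)$, it follows that

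$$0\le D(f_1\|f_0)-\frac{J(\lambda,p)}p\le\int f_1\log(1+pL_\lambda).$$

The integral tends to zero with $p$ by dominated convergence, because $\log(1+L_\lambda)$ grows at most quadratically. By (8), $D(f_1\|f_0)=\int f_1\log L_\lambda=(\lambda-1-\log\lambda)/2$. □
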